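# Multi-criteria Dynamic Programming without Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Gábor, Kalmár and Szepesvári on decision problems whose vector-valued returns are compared by a total ordering. The original proof iterates the optimal value operator and relies on an assumption that the iterates converge. Ours never iterates this operator. One implication about a fixed policy gives policy improvement, and one chain of inequalities then gives both the Bellman equation and the optimality of myopic policies. The theorem is obtained in full, with the convergence assumption deleted. The componentwise analysis that was used to check this assumption for lexicographic criteria also becomes unnecessary. A one-state example shows that the assumption can in fact fail for such criteria.

## 1 Introduction

For scalar discounted rewards, optimality is usually established through value iteration: the optimal value operator $T$ is a contraction, and the limit of its iterates is identified with the optimal value function. With several ranked criteria this route is unreliable. Imagine a heron who prefers any quantity of fish to any quantity of snails, standing by a pond with no fish in it. He may wait, which earns nothing and discounts the future by $1/2$, or he may eat the only snail and fly away. Writing returns as (fish, snails) and comparing them lexicographically, we have

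$$Tv=\max\{v/2,\ (0,1)\}. \tag{1}$$

The only fixed point of $T$ is $(0,1)$, and eating the snail is optimal. But if the heron starts from the hopeful estimate $v=(1,0)$, then $T^nv=(2^{-n},0)$. Every iterate advises him to wait, and the limit $(0,0)$ is not even a fixed point.

The optimality theory therefore survives where value iteration does not, and it should have a proof that avoids value iteration. Gábor et al. [1998, Theorem 2.1] developed this theory for totally ordered Banach spaces, combining the operator framework of Denardo [1967] with the ordinal viewpoint of Sobel [1975]. They assume that $T^nv$ always converges to a unique fixed point. Their proof uses the monotonicity of $T$ and this convergence to bound the value of every policy. A second argument shows that the bound is attained, and a third gives policy improvement. A longer induction over components is then used to address the convergence assumption in the lexicographic case.

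Another short route is taken by Sargent and Stachurski [2025, Theorems 5.1 and 5.4] and by Peng et al. [2026, Theorem 3.2]. It starts at a fixed point of $T$ and descends to the value of an arbitrary policy. The descent needs a property called *downward stability*, which the first work assumes and the second derives from closedness of the ordering. This property does not follow from the hypotheses of Gábor et al. (see Section 4), so that route does not prove their theorem at full strength. For lexicographic Markov decision processes, Shakerinava et al. [2025, Theorem 7] characterize the optimal policies as the greedy ones, and Skalse et al. [2022] prove convergence of learning algorithms that compare values up to a tolerance.

In this article we start from the statewise maximum $v^*$ of the policy values, take a policy $\sigma$ that is myopic with respect to it, and show that

$$v^*\le Tv^*=T_\sigma v^*\le v_\sigma\le v^*.$$

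The ingredients are classical. The third relation is the improvement argument of Howard [1960] and Blackwell [1962]. Trapping a supremum between two inequalities is the pattern of Tarski's [1955] fixed point proof. The closest precedent known to us is the proof for scalar Markov decision processes in the lecture notes of Szepesvári [2021], which also applies a myopic policy to $v^*$. Our contribution is to show that this argument needs only the one-sided link between order and topology available in the ordinal theorem, and that it replaces the whole analysis of $T^n$ there.

Section 2 states the theorem, compares the proofs and treats lexicographic orderings. Section 3 concerns computation, Section 4 gives two examples on the role of the hypotheses, and Section 5 concludes. The proof of the theorem is in the Appendix. Its only external tool is Banach's fixed point theorem.

## 2 Abstract ordinal dynamic programming

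A finite abstract dynamic programming (ADP) problem $(\mathcal R,X,A,\mathcal A,\mathcal Q)$ consists of a return space $\mathcal R$, finite nonempty sets $X$ of states and $A$ of actions, nonempty sets $\mathcal A(x)\subseteq A$ of feasible actions, and an operator $\mathcal Q:\mathcal R^X\to\mathcal R^{X\times A}$. The space $\mathcal R$ carries a total ordering $\le$, which is extended pointwise to functions. No compatibility between the ordering and the vector operations is assumed.

Let $\Pi$ be the set of deterministic stationary policies, that is, maps $\pi:X\to A$ with $\pi(x)\in\mathcal A(x)$. Define

$$(T_\pi v)(x)=(\mathcal Qv)(x,\pi(x)),\qquad (Tv)(x)=\max_{a\in\mathcal A(x)}(\mathcal Qv)(x,a). \tag{2}$$

Thus $T_\pi v\le Tv$. When equality holds, $\pi$ is called *myopic* with respect to $v$. Choosing a maximizing action in each state gives such a policy for any $v$.

Banach's theorem says that a contraction of a nonempty complete metric space has exactly one fixed point, to which all its orbits converge. Under hypotheses (i) and (v) below it applies to each $T_\pi$. The fixed point $v_\pi$ is the *evaluation* of $\pi$, and $T_\pi^nu\to v_\pi$ for every $u$. The optimal value function is

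$$v^*(x)=\max_{\pi\in\Pi}v_\pi(x). \tag{3}$$

This maximum exists because $\Pi$ is finite, although the maximizing policy might depend on $x$. A policy is *optimal* if $v_\pi=v^*$.

Here is the theorem of Gábor et al. Square brackets mark the original hypotheses that our proof does not use.

**Theorem 2.1** *Let a finite ADP satisfy the following.*

- *(i) $\mathcal R$ is a Banach space.*
- *(ii) The ordering of $\mathcal R$ is total [and complete].*
- *(iii) The ordering is countably transitive: if $r_0\le r_1\le\cdots$ and $r_n\to r$, then $r_0\le r$.*
- *(iv) $\mathcal Q$ is monotone, so that $v\le w$ implies $\mathcal Qv\le\mathcal Qw$ [and it is continuous for pointwise convergence].*
- *(v) $\mathcal Q$ is a contraction for the induced maximum norms.*
- *(vi) $T$ has a unique fixed point $v^+$ [and $T^nv\to v^+$ for all $v$].*

*Then*

- *(a) $v^+\ge v_\pi$ for every $\pi\in\Pi$, and $v^+=v^*=Tv^*$;*
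- *(b) every policy that is myopic with respect to $v^+$ is optimal;*
- *(c) if $T_{\pi'}v_\pi>v_\pi$, then $v_{\pi'}\ge v_\pi$.*

The original imposes (iii) on weakly convergent sequences. We need it only for norm-convergent ones. Completeness means that nonempty order-bounded sets have suprema and infima.

Completeness and continuity play no essential part in the original proof either. The substantial deletion is the convergence of $T^nv$, on which that proof rests. The two treatments compare as follows.

| | Gábor et al. [1998] | This article |
|---|---|---|
| Operators iterated | $T$ and $T_\pi$ | $T_\pi$ only |
| Facts needed about $T$ beyond (2) | It is monotone, has a fixed point, and its orbits converge to that point | It has at most one fixed point |
| Parts (a) and (b) | An upper bound, then an attainment argument | One chain of inequalities |
| Lexicographic case | Induction over components, tracking sets of maximizing actions | The step that proves (c), with the inequalities reversed |

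Even uniqueness is used only to identify $v^*$ with $v^+$. Without any part of (vi), the proof gives

$$v^*=Tv^*=v_\sigma\quad\text{for every $\sigma$ that is myopic with respect to $v^*$.} \tag{4}$$

We now turn to the application for which the theorem was designed.

**Corollary 2.2** *Let $\mathcal R=\mathbf R^d$ be ordered lexicographically, and let $\mathcal Q$ be a monotone contraction. Then $T$ has a unique fixed point, and (a)–(c) hold.*

*Proof.* We first check (iii). Let $r_0\le r_1\le\cdots$ converge to $r$. If the sequence is not constant, take the first coordinate that is not constant along it. That coordinate is nondecreasing, so its limit strictly exceeds its initial value. The earlier coordinates do not change, and hence $r_0<r$. Negating all vectors gives the corresponding statement for decreasing sequences.

By (4), $v^*$ is a fixed point of $T$. For uniqueness we can now use the standard descent argument, as in Sargent and Stachurski [2025]. Let $Tu=u$. For any $\pi$ we have $T_\pi u\le u$, so the sequence $T_\pi^nu$ is decreasing and its limit satisfies $v_\pi\le u$. If $\pi$ is myopic with respect to $u$, then $T_\pi u=u$, so $v_\pi=u$. Thus $u=v^*$, and Theorem 2.1 applies. ∎

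The corollary does not require $\mathcal Q$ to act on each component separately, as the original treatment does. It also depends on deleting the bracketed hypotheses. The heron's operator $\mathcal Q$ is a componentwise monotone contraction, yet $T^nv$ need not converge to $v^+$. So the convergence claim that follows Theorem 2.1 in Gábor et al. is false as stated. The actions maximizing the first component along the iteration (only waiting) need not be those maximizing it in the limit (both actions).

Nor is the lexicographic ordering of $\mathbf R^2$ complete: the set $\{(t,0):-1<t<0\}$ has no least upper bound. Corollary 2.2 shows that the intended optimality conclusions hold nevertheless.

## 3 Computing optimal policies

Although value iteration may fail, Howard's routine works under the unbracketed hypotheses, by the usual argument. Start with any $\pi_0$ and choose $\pi_{k+1}$ myopic with respect to $v_{\pi_k}$. By (2) and implication (5) of the Appendix,

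$$v_{\pi_k}=T_{\pi_k}v_{\pi_k}\le Tv_{\pi_k}=T_{\pi_{k+1}}v_{\pi_k}\le v_{\pi_{k+1}}.$$

Since $\Pi$ is finite, the two ends coincide for some $k$. Then $v_{\pi_k}$ is a fixed point of $T$, so $\pi_k$ is optimal. This assumes exact policy evaluation. We make no claim about algorithms that learn from samples.

## 4 Examples

Both examples have one state and take $\mathcal R=\mathbf R$ with its usual norm. The ordering is given by a bijection $\psi:\mathbf R\to\mathbf R$: we put $r\preceq s$ when $\psi(r)\le\psi(s)$ in the usual sense. Every such ordering is total and complete. An action $a$ is specified by the map $r\mapsto(\mathcal Qr)(a)$.

The first example shows why the descent argument is unavailable in Theorem 2.1. Let $\psi(r)=-1/r$ for $r>0$ and $\psi(r)=-r$ for $r\le0$. A $\preceq$-increasing sequence either stays positive and is nondecreasing in the usual sense, or is eventually nonpositive and nonincreasing in the usual sense. In both cases (iii) holds. With the single action $r\mapsto r/2$, all of (i)–(vi) hold, brackets included. Downward stability would say that $T_\pi u\preceq u$ implies $v_\pi\preceq u$. But

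$$T_\pi1=\tfrac12\prec1\prec0=v_\pi .$$

If we add a second action with constant value $1$, then (i)–(v) still hold, and both $0$ and $1$ are fixed points of $T$. So uniqueness in (vi) does not follow from the other hypotheses.

The second example shows that the single appeal to (iii) in our proof cannot be avoided. Take a transcendental $\lambda\in(0,1)$, and let $\theta$ be the automorphism of the field $K=\mathbf Q(\lambda)$ that sends $\lambda$ to $1/\lambda$. Choose a basis of $\mathbf R$ over $K$ containing $1$, and let $\psi$ apply $\theta$ to each coordinate. Then $\psi$ is an additive bijection that agrees with $\theta$ on $K$ and satisfies $\psi(\lambda r)=\psi(r)/\lambda$.

The two actions $r\mapsto\lambda r$ and $r\mapsto\lambda r-1$ are therefore monotone contractions. The first is always preferred, because $\psi(1)=1$. So $Tr=\lambda r$ and $v^+=0$, and every hypothesis other than (iii) holds, brackets included. Yet the policy using the second action has value $1/(\lambda-1)$, whose image under $\psi$ is $\lambda/(1-\lambda)>0$. This value is strictly better than $v^+$, and (a) fails.

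## 5 Conclusions

The optimality theorem for totally ordered returns follows from policy improvement applied to the statewise maximum of the policy values. The original proof was already brief, and the main saving is in what has to be known about $T$. Neither its monotonicity nor the behaviour of its iterates is needed, and the existence of a fixed point is proved along the way. For lexicographic criteria this removes the longest part of the original argument, together with a convergence claim that does not hold in general.

## Appendix

*Proof of Theorem 2.1.* For any policy $\sigma$ and any $u\in\mathcal R^X$,

$$u\le T_\sigma u\quad\Longrightarrow\quad T_\sigma u\le v_\sigma. \tag{5}$$

Indeed, (iv) gives $T_\sigma u\le T_\sigma^2u\le\cdots$. This sequence converges to $v_\sigma$, and (iii) applies in each state. Taking $u=v_\pi$ and $\sigma=\pi'$ proves (c).

Every policy satisfies $v_\pi=T_\pi v_\pi\le T_\pi v^*\le Tv^*$, so $v^*\le Tv^*$. Let $\sigma$ be any policy that is myopic with respect to $v^*$. By (5) and (3),

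$$v^*\le Tv^*=T_\sigma v^*\le v_\sigma\le v^*.$$

Equality holds throughout, which is (4). Hence $v^*$, which majorizes every $v_\pi$, is the unique fixed point $v^+$, and $\sigma$ is optimal. This proves (a) and (b). ∎
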